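\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\FOt}{\ensuremath{\mathrm{FO}^2}}
\newcommand{\UF}{\ensuremath{\mathrm{UF}_1}}
\newcommand{\AUF}{\ensuremath{\mathrm{AUF}_1^-}}
\newcommand{\bK}{\ensuremath{\overline{\mathrm{K}}}}
\newcommand{\str}[1]{\mathfrak{#1}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\load}{\mathit{load}}
\newcommand{\pat}{\mathit{pat}}
\newcommand{\rot}{\mathit{rot}}
\newcommand{\sw}{\mathit{sw}}
\newcommand{\same}{\mathit{same}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\Surj}{\mathrm{Surj}}
\renewcommand{\phi}{\varphi}

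\title{The Price of a Quantifier Block:\\ Smallest Models in the Alternating Uniform Fragment \AUF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The equality-free logic \AUF{} is a uniform one-dimensional fragment of first-order logic that admits mixed blocks of quantifiers ending with $\exists$. Kiero\'nski showed that if a normal form sentence with $m$ such blocks, of length at most $K$, has a model realizing $L$ $1$-types, then it has a model of size $2K(K-1)^{K-1}mL$. We determine how far this can be improved. To every block $Q$ we assign an explicit number, its \emph{price} $\pr(Q)$. For normal form sentences with one existential conjunct, whose block $Q$ starts with $\forall$, and for $L\ge 2K$, the worst-case size of a smallest model is $L\cdot\pr(Q)$, up to a factor polylogarithmic in this number. The price is quadratic in $K$ for strictly alternating blocks, and at least $K!$ for $\forall^{K-1}\exists$. For every $K\ge3$ we also find the optimal coefficient of $mL$ in the general bound, up to an additive error of $K-1$ elements per $1$-type. Finally, sentences of length $O(n)$ can enforce $2^{\Omega(n\log n)}$ elements with only three relation symbols.
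\end{abstract}

\section{Introduction}

This paper is about the size of smallest models in uniform one-dimensional logics. The natural point of departure is the two-variable fragment, \FOt. Mortimer \cite{Mor75} established its finite model property, and Gr\"adel, Kolaitis and Vardi \cite{GKV97} obtained models of exponential size. Their construction starts with a model of a normal form sentence and builds a new one from a few copies of each realized $1$-type. The number of copies is linear in the length of the sentence, so the model is exponential only because there may be exponentially many $1$-types.

The uniform one-dimensional fragment, \UF, of Hella and Kuusisto \cite{HK14} generalizes \FOt{} to relations of higher arity. Its quantifiers come in blocks that leave at most one variable free, and atoms with more than one variable may be combined only if they have the same variables. Kiero\'nski and Kuusisto \cite{KK14} showed that here, too, polynomially many elements per $1$-type suffice.

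In \UF{} a block is purely universal or purely existential. Kiero\'nski \cite{Kie23} introduced the equality-free logic \AUF, which extends the strongly uniform variant of \UF{} \cite{KK15} with arbitrary blocks ending with $\exists$. He proved that if a normal form sentence has $m$ existential conjuncts, each with at most $K$ quantifiers, and has a model realizing $L$ $1$-types, then it has a model of size
\begin{equation}\label{eq:old}
2K\cdot(K-1)^{K-1}\cdot m\cdot L .
\end{equation}
This gives \textsc{NExpTime}-completeness of satisfiability. The number of copies of a $1$-type is, however, no longer polynomial.

Several related results have been obtained since. Fiuk and Kiero\'nski \cite{FK25} gave a second, probabilistic proof of the exponential model property of \AUF. Fiuk, Kiero\'nski and Michielini \cite{FKM24} proved that satisfiable conjunctions of sentences of Maslov's class \bK, which include the normal form \AUF{} sentences, have models of size $2^{O(n\log n)}$, where $n$ is the length. Fiuk \cite{Fiu26b} later found a simpler approach to this class. It is also shown in \cite{FKM24} that $2^{O(n)}$ elements suffice when the number of universal quantifiers is bounded, and that $2^{\Omega(n\log n)}$ are needed in general. The latter bound is stated for a class without the uniformity restriction. Tight bounds for the guarded fragment were obtained in \cite{Fiu26a}. To our knowledge, it has not been determined whether the factor $(K-1)^{K-1}$ in (\ref{eq:old}) is necessary, or which blocks are responsible for it.

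We answer both questions. For every block $Q$ ending with $\exists$ we define, by a simple counting formula, its \emph{price} $\pr(Q)$. Consider normal form sentences which have one existential conjunct, with block $Q$, and a model realizing at most $L$ $1$-types. If $Q$ starts with $\forall$ and $L\ge2K$, then the worst-case size of a smallest model is $L\cdot\pr(Q)$, up to a factor $O(\log^2(L\cdot\pr(Q)))$ (Corollary~\ref{c:main}). The upper bound extends to all normal form sentences (Theorem~\ref{t:upper}). The lower bound is witnessed by sentences of length $O(K+\log L)$, and has a version for blocks starting with $\exists$ (Theorem~\ref{t:lower}).

The price is governed by the density of existential quantifiers in the \emph{suffixes} of the block. Alternation itself is cheap: the price of $\forall\exists\forall\exists\ldots\forall\exists$ is $\Theta(K^2)$, whereas that of $\forall^{K-1}\exists$ is at least $K!$. As a consequence we characterize the sets of blocks (containing $\forall\exists$) for which normal form sentences have models of size polynomial in $L$ and $n$, and those for which they have models of size $2^{O(n)}$ (Corollary~\ref{c:classes}). For the whole of \AUF{} the bound $2^{O(n\log n)}$ is optimal, even for sentences with three relation symbols which have a model with a single $1$-type (Corollary~\ref{c:three}).

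If only the parameters occurring in (\ref{eq:old}) are given, we obtain an almost exact answer. Let $\beta_K$ be the price of $\forall^{K-1}\exists$. Then $(\beta_Km+K-1)L$ elements always suffice, and for all $K\ge3$, all $m\ge 1$ and infinitely many $L$ there are sentences which need $\beta_KmL$ elements (Theorem~\ref{t:exact}). The number $\beta_K$ is exponentially smaller than the factor in (\ref{eq:old}), and exponentially larger than $K!$.

Some of the ingredients are borrowed. Our upper bounds use the satisfaction forests of \cite{Kie23}, together with the idea of giving every branch its own set of elements with the help of Hall's theorem. In \cite{Kie23} the last existential quantifier alone separates the branches. We distribute this task among all existential quantifiers, applying the local lemma level by level. The matching at the last level is essentially the one behind Fitch Cheney's card trick \cite{Kle02}. Our lower bounds follow \cite{FKM24} in forcing different orderings of a tuple to have different witnesses, and use the standard way of generating permutations by a swap and a rotation (see also \cite{Fiu26b}). What we add is a way of doing this with uniform formulas, for tuples with repetitions, and for an arbitrary block.

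\section{Preliminaries}

\subsection{Notation and terminology}

Signatures consist of relation symbols of positive arity. There are no constants and no equality. A structure $\str A$ has domain $A$, and its size is $|A|$. The \emph{$1$-type} of $a\in A$ is the set of literals in one variable that $a$ satisfies, over the signature of the sentence under consideration. The length $|\phi|$ of a formula is the number of occurrences of symbols in it, as in \cite{FKM24}. Thus there are at most $2^{|\phi|}$ $1$-types.

We write $[n]$ for $\{1,\ldots,n\}$, $\Set(\bar a)$ for the set of entries of a tuple $\bar a$, and $\Surj(n,j)$ for the number of surjections from $[n]$ onto $[j]$. An entry of a tuple is \emph{fresh} if it differs from all earlier entries. Logarithms are binary, and the upright $\mathrm e$ is Euler's number.

\subsection{The logic and its normal form}

A quantifier-free formula $\psi(x_1,\ldots,x_k)$ is \emph{uniform} if each of its atoms contains either just one variable or all of $x_1,\ldots,x_k$. From now on a \emph{block} is a word $Q=Q_1\ldots Q_K$ over $\{\forall,\exists\}$ with $Q_K=\exists$. A sentence is in \emph{normal form} if it is a conjunction of
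\begin{itemize}\itemsep0pt
\item \emph{existential conjuncts} $Q_1x_1\ldots Q_Kx_K\,\psi(x_1,\ldots,x_K)$, where $Q$ is a block and $\psi$ is uniform, and
\item \emph{universal conjuncts} $\forall x_1\ldots x_l\,\psi(x_1,\ldots,x_l)$, where $\psi$ is uniform.
\end{itemize}
We never restrict the number of universal conjuncts or the number of their variables. We assume that there is at least one existential conjunct, as otherwise a satisfiable sentence has a one-element model.

The logic \AUF{} also allows such formulas to be nested, provided that each sequence of quantifiers leaves at most one variable free. We do not need its full definition. Every normal form sentence belongs to \AUF{} once negations are pushed to the atoms, so our lower bounds are lower bounds for this logic. Conversely, every satisfiable \AUF{} sentence is implied by a satisfiable normal form sentence of polynomial length over a larger signature \cite{Kie23}.

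\subsection{Blocks and their prices}

Let $Q$ be a block of length $K$. A \emph{place} $i\in[K]$ is \emph{existential} or \emph{universal} according to $Q_i$. A tuple of length $K$ is \emph{proper} if its entries at existential places are fresh. For $0\le p<K$ let $e_p\ge1$ be the number of existential places greater than $p$. For $s\in[K]$ let
\[
\pi(p,s)=\text{the number of proper tuples $f$ with $\Set(f)=[s]$ and $f_i=i$ for all $i\le p$.}
\]
The \emph{price} and the \emph{sparsity} of $Q$ are
\[
\pr(Q)=\max_{p,s}\ \pi(p,s)^{1/e_p},\qquad\qquad \delta(Q)=\max_p\ \frac{K-p}{e_p}.
\]
Informally, after $p$ distinct elements have been chosen there are $\pi(p,s)$ continuations which end up with a given set of $s$ elements, and $e_p$ witnesses remain to tell these continuations apart.

\begin{lemma}\label{l:price}
Let $0\le p<K$, $r=K-p$, $e=e_p$ and $u=r-e$. Then
\[
\frac r3\Big(\frac K6\Big)^{u/e}\ \le\ \max_s\pi(p,s)^{1/e}\ \le\ rK^{u/e}.
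\]
Moreover, for $\delta=\delta(Q)$ we have $\max\{K/3,\ 2^{\delta-1},\ \frac13(K/6)^{\delta-1}\}\le\pr(Q)\le K^\delta$.
\end{lemma}

\begin{proof}
After place $p$ there are at most $r$ choices at an existential place and at most $K$ at a universal one. This gives the upper bound. If $r\ge K/2$, then $\pi(p,K)=r!\ge(r/3)^r\ge(r/3)^e(K/6)^u$. Otherwise $p>K/2$. Using only values from $[p]$ at the universal places we get $\pi(p,p+e)\ge e!\,p^u\ge(e/3)^e(K/2)^u$. This is at least $(r/3)^e(K/6)^u$, since $(r/e)^e=(1+u/e)^e\le3^u$.

The bounds $\frac13(K/6)^{\delta-1}\le\pr(Q)\le K^\delta$ follow, because $\delta-1$ is the maximum of $u/e$. The other two follow from $\pi(0,K)=K!\ge(K/3)^K$, $e_0\le K$, and $\pi(p,K)=r!\ge2^u$.
\end{proof}

For example, the price of $\forall\exists^{K-1}$ is $\Theta(K)$, and the prices of $(\forall\exists)^{K/2}$ and $\forall^{K/2}\exists^{K/2}$ are $\Theta(K^2)$. For a fixed $a$, the price of $(\forall^a\exists)^{K/(a+1)}$ is $\Theta(K^{a+1})$. For $\forall^{K-1}\exists$, with $K\ge2$, the maximum is attained at $p=0$, and the price is
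\[
\beta_K=\max_{2\le s\le K}\ s\cdot\Surj(K-1,s-1).
\]

\section{Small models}\label{s:upper}

In this section we prove the following upper bound.

\begin{theorem}\label{t:upper}
Let $\phi$ be a normal form sentence whose existential conjuncts have blocks $Q^1,\ldots,Q^m$, and let $V=\sum_{j=1}^m\delta(Q^j)\,\pr(Q^j)$. If $\phi$ has a model realizing $L$ $1$-types, then it has a model realizing the same $1$-types, each of them at most $63\,V\log(2LV)$ times.
\end{theorem}

We first reduce the problem to a combinatorial one, and then solve the latter.

\subsection{Separated forests}

Our domains have the form $B=\{0,\ldots,L-1\}\times[N]$. The first coordinate of an element is its \emph{colour}. Let $Q$ be a block of length $k$. A \emph{request} for $Q$ is a function $\tau$ which assigns a colour to every tuple $\bar b\in B^{i-1}$, for every existential place $i$. An element is \emph{admissible} for such a tuple $\bar b$ if it has colour $\tau(\bar b)$ and does not occur in $\bar b$. There are at least $N-k+1$ admissible elements.

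A \emph{tree} for $Q$ and $\tau$ is a sequence of \emph{levels} $T_i\subseteq B^i$, $0\le i\le k$, such that:
\begin{itemize}\itemsep0pt
\item $T_0$ consists of the empty tuple;
\item if $Q_i=\forall$, then $T_i=T_{i-1}\times B$;
\item if $Q_i=\exists$, then $T_i$ is obtained by extending each tuple of $T_{i-1}$ with one admissible element.
\end{itemize}
The members of $T_k$ are the \emph{branches}. A sequence of $m$ trees is a \emph{separated forest} if the map $(j,\bar b)\mapsto\Set(\bar b)$, where $\bar b$ ranges over the branches of the $j$th tree, is injective. We say that $B$ \emph{accommodates} $Q^1,\ldots,Q^m$ if a separated forest for these blocks exists for every choice of requests.

The next lemma restates the model construction of \cite{Kie23} in the form we need.

\begin{lemma}\label{l:transfer}
Let $\phi$ be a normal form sentence with blocks $Q^1,\ldots,Q^m$, and let $\alpha_0,\ldots,\alpha_{L-1}$ be the $1$-types realized in a model $\str A$ of $\phi$. If $B$ accommodates $Q^1,\ldots,Q^m$, then $\phi$ has a model over $B$ in which the elements of colour $l$ have the $1$-type $\alpha_l$.
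\end{lemma}

\begin{proof}
Call a partial map from $B$ to $A$ \emph{faithful} if it sends elements of colour $l$ to elements of $1$-type $\alpha_l$, for all $l$. Consider an existential conjunct $Q_1x_1\ldots Q_kx_k\psi$. By induction on $i$ we define a request $\tau$, the \emph{legal} tuples $\bar b\in B^i$, and for each of them a faithful map $\pat_{\bar b}:\Set(\bar b)\to A$ such that
\begin{equation}\label{eq:pat}
\str A\models Q_{i+1}x_{i+1}\ldots Q_kx_k\ \psi(\pat_{\bar b}(\bar b),x_{i+1},\ldots,x_k).
\end{equation}
The empty tuple is legal. Let $\bar b\in B^i$ be legal, $i<k$. If $Q_{i+1}=\forall$, then every $\bar bb$ is legal, and $\pat_{\bar bb}$ is any faithful extension of $\pat_{\bar b}$ to $\Set(\bar bb)$. If $Q_{i+1}=\exists$, choose a witness $a$ for $x_{i+1}$ in (\ref{eq:pat}) and let $\tau(\bar b)$ be the index of its $1$-type. Then $\bar bb$ is legal for every admissible $b$, and $\pat_{\bar bb}$ extends $\pat_{\bar b}$ by $b\mapsto a$. On the remaining tuples $\tau$ is arbitrary.

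Take a separated forest for these requests. All its branches are legal. For every nonempty $S\subseteq B$ choose a faithful map $h_S:S\to A$, taking $h_S=\pat_{\bar b}$ if $S=\Set(\bar b)$ for a branch $\bar b$. There is at most one such branch in the whole forest. Define $\str B$ by
\[
\str B\models P(\bar b)\quad\text{iff}\quad\str A\models P(h_{\Set(\bar b)}(\bar b)).
\]
Then the elements of colour $l$ have the $1$-type $\alpha_l$. The displayed equivalence extends to every uniform formula: for atoms containing all the variables it holds by definition, and for atoms with one variable it holds by faithfulness. Hence the universal conjuncts are true in $\str B$. By (\ref{eq:pat}) with $i=k$, every branch satisfies the quantifier-free part of its conjunct. So the trees provide witnesses for all existential conjuncts.
\end{proof}

\subsection{Tools from combinatorics}

We use three standard facts. The first is an immediate consequence of Hall's theorem. For the second see \cite[Theorem~1.1]{DP09}, and for the third \cite[Chapter~5]{AS16}.

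\begin{fact}[Hall]\label{f:hall}
Let $D\ge1$. If in a finite bipartite graph all left vertices have degree at least $D$ and all right vertices have degree at most $D$, then some matching covers all left vertices.
\end{fact}

\begin{fact}[Chernoff--Hoeffding]\label{f:chernoff}
Let $X$ be a sum of independent random variables with values in $[0,1]$. If $a>0$ and $a\ge6\,\mathbb E X$, then $\Pr[X>a]\le2^{-a}$.
\end{fact}

\begin{fact}[Local lemma]\label{f:lll}
Consider finitely many events of probability at most $q$, each determined by a subset of a family of independent random variables. Suppose that each event shares variables with at most $D-1$ other events, and that $\mathrm e\,qD\le1$. Then with positive probability none of the events occurs.
\end{fact}

\subsection{Construction of a separated forest}

We build the trees level by level, and keep track of how many potential branches compete for each set. Fix a block $Q$ of length $k$. For $0\le i<k$, $\bar b\in B^i$ and $S\subseteq B$, let $w(\bar b,S)$ be the number of proper tuples of length $k$ which extend $\bar b$ and whose set of entries is exactly $S$. Once the level $T_i$ is defined, we put
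\[
\load_i(S)=\sum_{\bar b\in T_i}w(\bar b,S).
\]

\begin{claim}\label{c:weight}
For $0\le i<k$ and $\bar b\in B^i$ we have $w(\bar b,S)\le\pr(Q)^{e_i}$.
\end{claim}

\begin{proof}
Assume that $w(\bar b,S)>0$, and let $d=|S\setminus\Set(\bar b)|$, so that $1\le d\le k-i$. Fix an injection $g:S\to[i+d]$ which sends each entry of $\bar b$ to the place of its first occurrence, and the other elements to $i+1,\ldots,i+d$. The map
\[
\bar b\,b_{i+1}\ldots b_k\ \mapsto\ (1,\ldots,i,g(b_{i+1}),\ldots,g(b_k))
\]
is an injection from the tuples counted by $w(\bar b,S)$ to those counted by $\pi(i,i+d)$.
\end{proof}

\subsubsection{The last level}

\begin{lemma}\label{l:last}
Let $Q^1,\ldots,Q^m$ have lengths $k_1,\ldots,k_m\le K$, and let $N\ge K$. Fix requests, and suppose that for every $j$ the $j$th tree has been defined up to level $k_j-1$, with loads $\load^j$. If
\[
\sum_{j=1}^m\load^j_{k_j-1}(S)\le N-K+1\qquad\text{for all }S\subseteq B,
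\]
then the trees can be completed to a separated forest.
\end{lemma}

\begin{proof}
Form a bipartite graph whose left vertices are the pairs $(j,\bar b)$ with $\bar b$ on level $k_j-1$ of the $j$th tree, and whose right vertices are the subsets of $B$. Join $(j,\bar b)$ to $\Set(\bar bb)$ for every admissible $b$. Left degrees are at least $N-K+1$. Each such tuple $\bar bb$ is proper, so the degree of $S$ is at most the displayed sum. A matching given by Fact~\ref{f:hall} defines the last levels.
\end{proof}

This already improves on (\ref{eq:old}).

\begin{lemma}\label{l:beta}
If $K\ge2$ and $N=\beta_Km+K-1$, then $B$ accommodates any $m$ blocks of length at most $K$.
\end{lemma}

\begin{proof}
Define all levels but the last arbitrarily. For a block of length $k\le K$ and a set $S$ of size $s\ge1$, the value $\load_{k-1}(S)$ is at most the number of tuples of length $k$ with set of entries $S$ and with the last entry fresh. This number is $s\cdot\Surj(k-1,s-1)$. For $s=1$ it is at most $1$. For $s\ge2$ it is nondecreasing in $k$. So it is at most $\beta_K$, and Lemma~\ref{l:last} applies.
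\end{proof}

\subsubsection{The inner levels}

We now use the earlier existential quantifiers to decrease the loads.

\begin{lemma}\label{l:inner}
Let $Q$ be a block of length $k$, with price $\pr$ and sparsity $\delta$. Let $N\ge k+12\,\pr$ and $\ell=6\delta\log(|B|+1)$. For every request the levels $T_0,\ldots,T_{k-1}$ can be chosen so that
\begin{equation}\label{eq:inv}
\load_i(S)\le\ell\,e_i\,\pr^{\,e_i}\qquad\text{for all $0\le i<k$ and $S\subseteq B$.}
\end{equation}
In particular, $\load_{k-1}(S)\le\ell\,\pr$.
\end{lemma}

\begin{proof}
For $i=0$ use Claim~\ref{c:weight}. Let $0<i<k$, and suppose that $T_{i-1}$ satisfies (\ref{eq:inv}). If $Q_i=\forall$, then $\load_i=\load_{i-1}$ and $e_i=e_{i-1}$, so there is nothing to prove.

Let $Q_i=\exists$ and $e=e_i\ge1$. Then $e_{i-1}=e+1\le2e$. Independently for each $\bar b\in T_{i-1}$, choose an admissible element $y_{\bar b}$ uniformly at random. This defines $T_i$. Consider
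\[
X_S=\frac{\load_i(S)}{\pr^{\,e}}=\sum_{\bar b\in T_{i-1}}\frac{w(\bar b\,y_{\bar b},S)}{\pr^{\,e}} .
\]
The summands are independent, and by Claim~\ref{c:weight} they lie in $[0,1]$. Every $\bar b$ has at least $12\,\pr$ admissible elements, and $\sum_{b\in B}w(\bar bb,S)=w(\bar b,S)$. Therefore
\[
\mathbb EX_S\le\frac{\load_{i-1}(S)}{12\,\pr^{\,e+1}}\le\frac{\ell(e+1)}{12}\le\frac{\ell e}6 .
\]
By Fact~\ref{f:chernoff}, the event $X_S>\ell e$ has probability at most $q=2^{-\ell e}=(|B|+1)^{-6\delta e}$.

This event is determined by the variables $y_{\bar b}$ with $w(\bar b,S)>0$. For such $\bar b$, the set $S$ is obtained from $\Set(\bar b)$ by adding at most $r=k-i+1$ elements, and $r\le\delta e_{i-1}\le2\delta e$. Thus, if the events for $S$ and $S'$ share a variable, then the symmetric difference of $S$ and $S'$ has at most $2r$ elements. For a given $S$ there are at most $D=(|B|+1)^{2r}\le(|B|+1)^{4\delta e}$ such sets $S'$, including $S$ itself. We have $\mathrm e\,qD\le\mathrm e\,(|B|+1)^{-2}<1$. By Fact~\ref{f:lll}, some choice of the $y_{\bar b}$ gives $X_S\le\ell e$ for all $S$, which is (\ref{eq:inv}).
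\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $M=LV$ and $N=\lceil62V\log(2M)\rceil\le63V\log(2M)$. The maximal length $K$ of a block is at most $3V$ by Lemma~\ref{l:price}. So $N\ge K+12V$, and Lemma~\ref{l:inner} applies to every block. We have $|B|+1\le64(2M)^2$, and hence $\log(|B|+1)\le8\log(2M)$. The sum of the loads in Lemma~\ref{l:last} is therefore at most $48V\log(2M)\le N-K$. Thus $B$ accommodates $Q^1,\ldots,Q^m$, and we conclude by Lemma~\ref{l:transfer}.
\end{proof}

\section{Sentences with large models}\label{s:lower}

We now show that short sentences can force the price to be paid.

\begin{theorem}\label{t:lower}
Let $Q$ be a block of length $K\ge2$ and let $L=2^t\ge K$. There is a normal form sentence $\phi_{Q,t}$ of length $O(K+t)$ which has a model realizing exactly $L$ $1$-types and has the following properties.
\begin{enumerate}\itemsep0pt
\item[(i)] If $Q_1=\forall$, then $\phi_{Q,t}$ has one existential conjunct, with block $Q$, and all its models have at least $L\cdot\pr(Q)/(5\delta(Q)^2)$ elements.
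\item[(ii)] If $Q_1=\exists$, then $\phi_{Q,t}$ has two existential conjuncts, with blocks $Q$ and $\forall\exists$, and all its models have at least $\pr(Q)/(5\delta(Q)^2)$ elements.
\end{enumerate}
\end{theorem}

We would like to say that no two tuples of a relation $R$ have the same set of entries. This cannot be said directly, since we have neither equality nor non-uniform formulas. We compensate for the first by using colours and by marking the witnesses as distinct. We compensate for the second by equipping every small set of elements with a private structure, on which non-uniform universal sentences can be imposed.

\subsection{The sentence}

We define $\phi_{Q,t}$ for every block $Q$ of length $K\ge2$ and every $t\ge0$. The assumption $2^t\ge K$ is not used before Section~\ref{s:count}.

Unary symbols $U_1,\ldots,U_t$ assign to each element a \emph{colour} in $\{0,\ldots,L-1\}$, written in binary, where $L=2^t$. Let $\same(x,y)$ be $\bigwedge_i(U_i(x)\leftrightarrow U_i(y))$, and let $\nxt(x,y)$ be
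\[
(U_1(x)\leftrightarrow\neg U_1(y))\wedge\bigwedge_{i<t}\Big((U_{i+1}(x)\leftrightarrow\neg U_{i+1}(y))\leftrightarrow(U_i(x)\wedge\neg U_i(y))\Big).
\]
The latter says that the colour of $y$ is the successor, modulo $L$, of the colour of $x$. For $t=0$ both formulas are $\top$.

For a tuple $\bar x$, let $\rot\,\bar x$ be the result of moving its first entry to the end, and $\sw\,\bar x$ the result of swapping its first two entries. Let $h=e_0$ be the number of existential places of $Q$. If $\bar x$ has length $K$, let $\bar x_\exists$ be the tuple of its $h$ entries at these places. Take auxiliary symbols $R$, $E$, $G$ of arities $K$, $2K$, $h$, and disjoint tuples of variables $\bar x,\bar y,\bar z$ of lengths $K,K,h$. Let $\theta(\bar x,\bar y,\bar z)$ be the conjunction of
\begin{align}
R(\bar x)\wedge R(\bar y)&\ \to\ E(\bar x,\bar y),\label{th1}\\
E(\bar x,\bar y)&\ \to\ E(\rot\,\bar x,\rot\,\bar y)\wedge\same(x_1,y_1),\label{th2}\\
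R(\bar x)&\ \to\ G(\bar x_\exists),\label{th3}\\
G(\bar z)&\ \to\ G(\rot\,\bar z)\wedge G(\sw\,\bar z)\wedge\same(z_1,z_2),\label{th4}\\
E(\bar x,\bar y)&\ \to\ \neg G(x_1,y_1,z_3,\ldots,z_h).\label{th5}
\end{align}
If $h=1$, we omit $G$ and (\ref{th3})--(\ref{th5}).

The formula $\theta$ is not uniform. For $P\in\{R,E,G\}$ we introduce a symbol $\hat P$ with $4K$ additional arguments, called the \emph{padding}. Let $\bar w$ be a tuple of $2K-h\ge K$ new variables. Let $\hat\theta$ be obtained from $\theta$ by replacing every atom $P(\bar u)$, for $P\in\{R,E,G\}$, with $\hat P(\bar u;\bar x\bar y\bar z\bar w)$. The sentence $\phi_{Q,t}$ uses only the symbols $\hat P$ and $U_i$. Its universal conjuncts are $\forall\bar x\bar y\bar z\bar w\,\hat\theta$ and, for each $P$,
\begin{gather}
\forall\bar u\,\bar v\ \big(\hat P(\bar u;\bar v)\to\hat P(\bar u;\rot\,\bar v)\wedge\hat P(\bar u;\sw\,\bar v)\big),\label{pad1}\\
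\forall\bar u\,v\,v'\,\bar v''\ \big(\hat P(\bar u;v,v,v',\bar v'')\to\hat P(\bar u;v,v',v',\bar v'')\big),\label{pad2}
\end{gather}
where the quantified variables are distinct and the tuples have the appropriate lengths. Its main existential conjunct is
\begin{equation}\label{eq:main}
Q_1x_1\ldots Q_Kx_K\ \big(\hat R(\bar x;\bar x\bar x\bar x\bar x)\wedge\chi\big).
\end{equation}
If $Q_1=\forall$, then $\chi$ is $\nxt(x_1,x_K)$. If $Q_1=\exists$, then $\chi$ says that $x_K$ has colour $0$, and for $t>0$ we add the conjunct $\forall x\exists y\,\nxt(x,y)$. In both cases all colours occur in every model.

All the quantifier-free parts are uniform. There are $O(1)$ padded atoms, each of length $O(K)$. So $|\phi_{Q,t}|=O(K+t)$, and this remains true in negation normal form.

\subsection{Correctness}

\begin{lemma}\label{l:sat}
The sentence $\phi_{Q,t}$ has a model realizing exactly $L$ $1$-types.
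\end{lemma}

\begin{proof}
Consider the request which asks for the successor of the colour of the first entry if $Q_1=\forall$, and for colour $0$ otherwise. By Lemma~\ref{l:beta} there is a tree for this request, over some domain $B$ with $L$ colours, whose branches have pairwise different sets of entries. Interpret the $U_i$ according to the colours. For every branch $\bar b$ and every $\bar d\in B^{4K}$ with $\Set(\bar d)=\Set(\bar b)$, make the following atoms true:
\begin{itemize}\itemsep0pt
\item $\hat R(\bar b;\bar d)$,
\item $\hat E(\bar b',\bar b';\bar d)$ for every cyclic shift $\bar b'$ of $\bar b$,
\item $\hat G(\bar g;\bar d)$ for every permutation $\bar g$ of $\bar b_\exists$.
\end{itemize}
All other padded atoms are false.

The existential conjuncts, (\ref{pad1}) and (\ref{pad2}) hold by construction. In an instance of $\hat\theta$ all padded atoms have the same padding, so the true ones come from a single branch $\bar b$. This gives (\ref{th1})--(\ref{th3}). The entries of $\bar b_\exists$ have the same colour, which gives (\ref{th4}). They are pairwise distinct, while the premise of (\ref{th5}) forces $x_1$ and $y_1$ to have the same value, which gives (\ref{th5}). Finally, every branch has at least two different entries. Hence no padded atom is true on a single element, and the $1$-types correspond to the colours.
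\end{proof}

Now let $\str A$ be an arbitrary model of $\phi_{Q,t}$. Call $\bar a\in A^K$ \emph{good} if it satisfies the quantifier-free part of (\ref{eq:main}). The entries of $\bar a_\exists$ are the \emph{witnesses} of $\bar a$.

\begin{lemma}\label{l:rigid}
Let $\bar a$ be a good tuple.
\begin{enumerate}\itemsep0pt
\item[(i)] The entries of $\bar a_\exists$ are pairwise distinct and have the same colour.
\item[(ii)] Suppose that whenever two distinct elements of $\Set(\bar a)$ have the same colour, both are witnesses of $\bar a$. Then $\bar a$ is the only good tuple with the set of entries $\Set(\bar a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first check that the truth of $\hat P(\bar c;\bar d)$ depends only on $\bar c$ and $\Set(\bar d)$. Since $\rot$ and $\sw$ generate all permutations, (\ref{pad1}) allows us to permute the padding. Suppose that $\Set(\bar d)=\Set(\bar d')$ and that $\bar d'$ is not a permutation of $\bar d$. Then some element occurs more often in $\bar d$ than in $\bar d'$, hence at least twice. Some other element occurs less often in $\bar d$ than in $\bar d'$, but at least once. By (\ref{pad1}) and (\ref{pad2}) we may replace one occurrence of the former by the latter. Repeating this we see that $\hat P(\bar c;\bar d)$ implies $\hat P(\bar c;\bar d')$.

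Let $S=\Set(\bar a)$. Define a structure $\str A_S$ over $S$, with the colours inherited from $\str A$, in which $P(\bar c)$ holds iff $\hat P(\bar c;\bar d)$ holds in $\str A$ for the paddings $\bar d$ with $\Set(\bar d)=S$. Then $\str A_S\models\forall\bar x\bar y\bar z\,\theta$. Indeed, given values of $\bar x,\bar y,\bar z$ in $S$, it suffices to apply $\hat\theta$ with $\bar w$ listing all the elements of $S$.

Let $\bar b$ be a good tuple with $\Set(\bar b)=S$, possibly $\bar a$ itself. In $\str A_S$ both $R(\bar a)$ and $R(\bar b)$ hold. By (\ref{th1}) and (\ref{th2}), for every $i\in[K]$ we have $E(\rot^{i-1}\bar a,\rot^{i-1}\bar b)$, and $a_i$ and $b_i$ have the same colour. If $h\ge2$, then by (\ref{th3}) and (\ref{th4}) all permutations of $\bar a_\exists$ satisfy $G$, and the witnesses of $\bar a$ have the same colour. Now (\ref{th5}) yields the following, which is vacuous for $h=1$:
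\begin{center}
$(*)$\quad there are no $i\in[K]$ and existential places $j\ne j'$ such that $a_i=a_j$ and $b_i=a_{j'}$.
\end{center}
Taking $\bar b=\bar a$ and $i=j$ completes the proof of (i). For (ii), suppose that $a_i\ne b_i$. These are distinct elements of $S$ of the same colour. So they occur in $\bar a$ at two different existential places, contrary to $(*)$.
\end{proof}

\subsection{Counting the witnesses}\label{s:count}

In a model of $\phi_{Q,t}$ we fix Skolem functions for (\ref{eq:main}). A \emph{play} is a tuple built from left to right, in which we choose the entries at universal places and the Skolem functions supply the others. Every play is good.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
By Lemma~\ref{l:sat} it remains to bound the size of a finite model $\str A$ of $\phi_{Q,t}$. Let $\gamma$ be any colour if $Q_1=\forall$, and let $\gamma=0$ otherwise. Let $N$ be the number of elements of colour $\gamma$, and let $\delta=\delta(Q)$. It suffices to prove that $\pr(Q)\le5\delta^2N$. As $L\ge K$, we can choose elements $c_1,\ldots,c_{K-1}$ whose colours are pairwise different and different from $\gamma$, with $c_1$ of colour $\gamma-1$ modulo $L$.

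Take $p$ and $s$ with $\pi(p,s)>0$. If $Q_1=\forall$, assume for now that $p\ge1$. Put $e=e_p$ and $j=s-p-e\ge0$. Call a tuple $f$ counted by $\pi(p,s)$ \emph{tidy} if its entries at the existential places after $p$ are $s-e+1,\ldots,s$, in this order. The permutations of $\{p+1,\ldots,s\}$ act freely on the tuples counted by $\pi(p,s)$. Each orbit has $(j+e)!$ members, of which $j!$ are tidy. So there are $\pi(p,s)\,j!/(j+e)!$ tidy tuples.

With a tidy $f$ we associate the play $\bar a$ in which we act at a universal place $i$ as follows. If $f_i=f_{i'}$ for some $i'<i$, we repeat $a_{i'}$. Otherwise $f_i\le s-e<K$, and we choose $c_{f_i}$. If $Q_1=\forall$, then $a_1=c_1$. So in both cases $\chi$ implies that $a_K$ has colour $\gamma$. By Lemma~\ref{l:rigid}(i) the witnesses are distinct and all have colour $\gamma$. Every other element of the play is one of the $c_v$. Hence the play satisfies the assumption of Lemma~\ref{l:rigid}(ii).

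The play determines $f$. Indeed, if $a_i=c_v$, then $f_i=v$. Otherwise $a_i=a_{i'}$ for a unique existential place $i'$, and $f_i=f_{i'}$, a value which is the same for all tidy tuples. Moreover, the first $p$ entries of the play do not depend on $f$, and
\[
\Set(\bar a)=\{a_1,\ldots,a_p\}\cup\{c_{p+1},\ldots,c_{s-e}\}\cup W_f ,
\]
where $W_f$ is the set of the last $e$ witnesses. By Lemma~\ref{l:rigid}(ii), the map $f\mapsto W_f$ is injective. Thus there are at most $\binom Ne\le N^e/e!$ tidy tuples. Since $j+e\le K-p\le\delta e$, we get
\[
\pi(p,s)\le\binom{j+e}{e}N^e\le\Big(\frac{3(j+e)}{e}\Big)^eN^e\le(3\delta N)^e .
\]

There remains the case $Q_1=\forall$, $p=0$. Here $e=e_0=e_1$ and $\pi(0,s)=s\cdot\pi(1,s)\le K(3\delta N)^e$. As $K^{1/e}\le(\delta e)^{1/e}\le\frac32\delta$, we obtain $\pi(0,s)^{1/e}\le5\delta^2N$.
\end{proof}

\subsection{Consequences}

Consider the normal form sentences which have exactly one existential conjunct, with block $Q$, and which have a model realizing at most $L$ $1$-types. Let $\mu(Q,L)$ be the least number such that each of them has a model of size at most $\mu(Q,L)$.

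\begin{corollary}\label{c:main}
Let $Q$ be a block of length $K$ starting with $\forall$, let $L\ge2K$, and put $Z=L\cdot\pr(Q)$ and $\delta=\delta(Q)$. Then
\[
\frac{Z}{10\,\delta^2}\ \le\ \mu(Q,L)\ \le\ 63\,\delta Z\log(2\delta Z).
\]
In particular, $\mu(Q,L)$ is $\Omega(Z/\log^2Z)$ and $O(Z\log^2Z)$, with absolute constants.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{t:upper}, and Theorem~\ref{t:lower} with $t=\lfloor\log L\rfloor$. By Lemma~\ref{l:price}, $\delta\le1+\log\pr(Q)$.
\end{proof}

For instance, for $Q=(\forall\exists)^{K/2}$ and $L\ge2K$ the worst case lies between $\Omega(K^2L)$ and $O(K^2L\log L)$. Next we classify sets of blocks.

\begin{corollary}\label{c:classes}
Let $\mathcal Q$ be a set of blocks containing $\forall\exists$, and let $\mathcal F$ be the class of normal form sentences whose blocks belong to $\mathcal Q$.
\begin{enumerate}\itemsep0pt
\item[(i)] There is a polynomial $g$ such that every $\phi\in\mathcal F$ with a model realizing $L$ $1$-types has a model of size at most $g(L,|\phi|)$ iff $\delta$ is bounded on $\mathcal Q$.
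\item[(ii)] The satisfiable sentences $\phi\in\mathcal F$ have models of size $2^{O(|\phi|)}$ iff $\delta(Q)\log|Q|=O(|Q|)$ for $Q\in\mathcal Q$.
\end{enumerate}
\end{corollary}

\begin{proof}
The implications from right to left follow from Theorem~\ref{t:upper}, since $\delta(Q)\pr(Q)\le|Q|^{\delta(Q)+1}$, the number and the lengths of the blocks are at most $|\phi|$, and $L\le2^{|\phi|}$.

For the converse implications it suffices to consider $Q\in\mathcal Q$ of length $K\ge36$. Let $\delta=\delta(Q)$ and $t=\lceil\log K\rceil$. The sentence $\phi_{Q,t}$ belongs to $\mathcal F$, has length $O(K)$, and has a model with fewer than $2K$ $1$-types. By Theorem~\ref{t:lower} and Lemma~\ref{l:price}, its models have size at least $(K/6)^{\delta-1}/(15K^2)\ge K^{(\delta-5)/2}/15$. If this is $K^{O(1)}$, then $\delta=O(1)$. If it is $2^{O(K)}$, then $\delta\log K=O(K)$.
\end{proof}

Thus the blocks $\forall^{K-e}\exists^e$, where $e$ is a function of $K$, admit models of size $2^{O(|\phi|)}$ precisely when $e=\Omega(\log K)$. For $e=1$, Theorem~\ref{t:lower} gives sentences of length $O(K)$, with a single existential quantifier, whose models have $2^{\Omega(K\log K)}$ elements. With one more alternation the colours are not needed at all.

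\begin{corollary}\label{c:three}
For every $n\ge1$ there is a normal form sentence of length $O(n)$, with three relation symbols and one existential conjunct, which has a model realizing a single $1$-type, and all of whose models have at least $n^n$ elements.
\end{corollary}

\begin{proof}
Take $\phi_{Q,0}$ for $Q=\exists^n\forall^n\exists$. It has a model with one $1$-type by Lemma~\ref{l:sat}. In any model all plays start with the same $n$ distinct witnesses. Consider the $n^n$ plays which use only these elements at the universal places. They satisfy the assumption of Lemma~\ref{l:rigid}(ii), so their sets of entries are pairwise different. Hence so are their last entries.
\end{proof}

\section{The optimal bound for blocks of a given length}

We return to the parameters $K$, $m$ and $L$ of (\ref{eq:old}). In these terms the logarithmic gaps disappear.

\begin{theorem}\label{t:exact}
Let $K\ge3$ and $m\ge1$. Consider normal form sentences which have $m$ existential conjuncts, with blocks of length at most $K$, and which have a model realizing $L$ $1$-types.
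\begin{enumerate}\itemsep0pt
\item[(i)] Every such sentence has a model of size $(\beta_Km+K-1)L$.
\item[(ii)] Let $s\le K$ attain the maximum in the definition of $\beta_K$. If $s$ divides $L$, then some such sentence has no model of size smaller than $\beta_KmL$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemmas~\ref{l:transfer} and~\ref{l:beta}.

For (ii), note that $s\ge3$, since $s=2$ gives the value $2<K!\le\beta_K$. Split the colours $0,\ldots,L-1$ into \emph{groups} of size $s$. For a sequence of $K-1$ colours, with set of entries $C$, define its \emph{target} as follows. If $C=\Gamma\setminus\{\gamma\}$ for a group $\Gamma$ and $\gamma\in\Gamma$, the target is $\gamma$. If $C=\{\gamma\}$, it is $\gamma+1$ modulo $L$. Otherwise it is $0$. The first two cases are disjoint because $s\ge3$.

The sentence uses a unary symbol for each colour, and $K$-ary symbols $R_1,\ldots,R_m$. One universal conjunct says that every element has exactly one colour. For every $j\in[m]$ there is a conjunct
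\[
\forall x_1\ldots x_{K-1}\exists x_K\ \big(R_j(\bar x)\wedge\text{``the colour of $x_K$ is the target of the colours of $x_1,\ldots,x_{K-1}$''}\big).
\]
For all $j,j'\in[m]$ and all surjections $f,f':[K]\to[s]$ with $(j,f)\ne(j',f')$ there is a conjunct
\begin{multline*}
\forall z_1\ldots z_s\ \big(\text{``$z_1,\ldots,z_s$ have pairwise different colours''}\\
\to\neg R_j(z_{f(1)},\ldots,z_{f(K)})\vee\neg R_{j'}(z_{f'(1)},\ldots,z_{f'(K)})\big).
\end{multline*}
The quoted conditions are Boolean combinations of unary atoms, so the sentence is in normal form. To obtain a model with $L$ $1$-types, take a separated forest for the requests given by the targets (Lemma~\ref{l:beta}), and interpret $R_j$ as the set of branches of the $j$th tree.

Consider a finite model, with $N_\gamma$ elements of colour $\gamma$. By the second case in the definition of targets, all $N_\gamma$ are positive. Fix a group $\Gamma$. A \emph{transversal} is a set consisting of one element of each colour from $\Gamma$. By the last family of conjuncts, each transversal is the set of arguments of at most one true atom $R_j(\bar a)$.

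On the other hand, choose $j\in[m]$, a colour $\gamma\in\Gamma$, one element of each of the other colours of $\Gamma$, and one of the $\Surj(K-1,s-1)=\beta_K/s$ tuples of length $K-1$ listing exactly these elements. The $j$th existential conjunct extends this tuple to a true atom whose arguments form a transversal. Different choices give different atoms. Therefore
\[
m\,\frac{\beta_K}{s}\sum_{\gamma\in\Gamma}\ \prod_{\gamma'\in\Gamma\setminus\{\gamma\}}N_{\gamma'}\ \le\ \prod_{\gamma\in\Gamma}N_\gamma,
\qquad\text{that is,}\qquad
\sum_{\gamma\in\Gamma}\frac1{N_\gamma}\le\frac{s}{\beta_Km}.
\]
By the inequality between the arithmetic and harmonic means, $\sum_{\gamma\in\Gamma}N_\gamma\ge s\beta_Km$. Summing over the $L/s$ groups finishes the proof.
\end{proof}

For small $K$ the coefficients compare as follows.
\[
\begin{array}{c|rrrr}
K&3&4&5&6\\\hline
2K(K-1)^{K-1}&24&216&2560&37500\\
\beta_K&6&24&144&1200\\
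K!&6&24&120&720
\end{array}
\]
In general, $\beta_K$ is within a factor $K$ of $\sum_j\Surj(K-1,j)$, which is asymptotic to $(K-1)!/(2(\ln2)^K)$ \cite{FS09}. So, up to polynomial factors, $\beta_K$ equals $(K/(\mathrm e\ln2))^K$, where $\mathrm e\ln2\approx1.88$. The excess over $K!$ is due to tuples with repeated entries.

\section{An example with many 1-types}

The logarithmic factor in Theorem~\ref{t:upper} depends on $L$. One might expect that it could be replaced by a polylogarithmic function of the price alone. This is not so.

\begin{proposition}\label{p:ramsey}
Let $Q=\forall^{k+1}\exists^3\forall^k\exists$. There is a constant $\varepsilon>0$ such that for every sufficiently large $k$, and every $L=2^t$ which is sufficiently large with respect to $k$, we have $\mu(Q,L)\ge2^{\varepsilon k}L\cdot\pr(Q)$.
\end{proposition}

Since $\log\pr(Q)=O(k\log k)$, the factor $2^{\varepsilon k}$ is not polylogarithmic in the price.

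\begin{proof}
For $0\le j\le k$, let $A_j$ be the number of words of length $k$ over $k+4$ \emph{old} and $j$ \emph{new} letters in which every new letter occurs. Let $X=\max_j\binom{k+j}{j}A_j$. We first show that, for large $t$, every colour $\gamma$ has at least $X$ elements in every model of $\phi_{Q,t}$.

Suppose otherwise. Fix an element $c$ of colour $\gamma-1$ modulo $L$, and a linearly ordered set $D$ consisting of one element of each of the remaining $L-2$ colours. For a $k$-element set $Y\subseteq D$, start a play with $c$ followed by the elements of $Y$ in increasing order. The next three entries have colour $\gamma$, so there are fewer than $X^3$ possibilities for them. By Ramsey's theorem \cite{Ram30}, if $L$ is large then there is a set $H\subseteq D$ of size $2k$ all of whose $k$-element subsets give the same triple $w_1,w_2,w_3$.

Let $j$ attain the maximum in the definition of $X$, and fix $H'\subseteq H$ of size $k+j$. Start as above with any $k$-element set $Y\subseteq H'$. Continue with any word counted by $A_j$, where the old letters are $c,w_1,w_2,w_3$ and the members of $Y$, and the new letters are the members of $H'\setminus Y$. This gives $X$ different plays. In each of them the entries before the last one form the set $\{c,w_1,w_2,w_3\}\cup H'$. By Lemma~\ref{l:rigid}, their last entries are $X$ different elements of colour $\gamma$, a contradiction.

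By Lemma~\ref{l:sat} we thus have $\mu(Q,L)\ge LX$, and it remains to compare $X$ with $\pr(Q)$. Taking $j=k$ we get $X\ge\binom{2k}{k}k!\ge(1.47k)^k/(2k+1)$. By Lemma~\ref{l:price}, the values of $p$ with $e_p\ge2$ contribute at most $(2k+5)^{k/2+2}$ to the price. If $e_p=1$, then $p\ge k+4$, and every nonzero $\pi(p,s)$ is at most $\pi(k+4,s)=(j+1)A_j$, where $j=s-k-5$. For $j\ge k/4$ we have $A_j\le2^{-k/4}X$, because $\binom{k+j}{j}\ge2^j$. For $j<k/4$ we have $A_j\le(1.25k+4)^k=O((1.25k)^k)$. In all three cases the contribution to the price is at most $2^{-\Omega(k)}X$.
\end{proof}

\section{Conclusions}

We have found the optimal coefficient of $mL$ in the exponential model property of \AUF, up to an additive error of $K-1$ elements per $1$-type, for all $K\ge3$. For one existential conjunct whose block starts with $\forall$, and for $L\ge2K$, we have determined the worst-case size of a smallest model block by block, up to polylogarithmic factors. The final existential quantifier is enough for finite models to exist. How small they can be depends on how sparse the existential quantifiers are in the suffixes of the blocks.

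Two questions remain. By Proposition~\ref{p:ramsey}, the price does not describe the ratio $\mu(Q,L)/L$ when $Q$ is fixed and $L$ tends to infinity, although this ratio is bounded by Lemmas~\ref{l:transfer} and~\ref{l:beta}. It would be interesting to find a formula for it. Further, we do not know the optimal dependence on the number of conjuncts for every block. Theorem~\ref{t:exact} shows that it is linear for $\forall^{K-1}\exists$, $K\ge3$, but several existential quantifiers in a block could share the task of telling the conjuncts apart.

\begin{thebibliography}{99}\itemsep0pt

\bibitem{AS16} N.~Alon and J.~H.~Spencer. \emph{The Probabilistic Method}, 4th edition. Wiley, 2016.

\bibitem{DP09} D.~P.~Dubhashi and A.~Panconesi. \emph{Concentration of Measure for the Analysis of Randomized Algorithms}. Cambridge University Press, 2009.

\bibitem{Fiu26a} O.~Fiuk. Random models and the guarded fragment. arXiv:2601.05247, 2026. Conference version in STACS 2026.

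\bibitem{Fiu26b} O.~Fiuk. Maslov's class K with equivalence. arXiv:2610.06493, 2026.

\bibitem{FK25} O.~Fiuk and E.~Kiero\'nski. Alternating quantifiers in uniform one-dimensional fragments with an excursion into three-variable logic. \emph{Logical Methods in Computer Science} 21(1:25), 2025.

\bibitem{FKM24} O.~Fiuk, E.~Kiero\'nski and V.~Michielini. On the complexity of Maslov's class \bK. In \emph{LICS 2024}. Extended version: arXiv:2407.13339.

\bibitem{FS09} P.~Flajolet and R.~Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.

\bibitem{GKV97} E.~Gr\"adel, P.~G.~Kolaitis and M.~Y.~Vardi. On the decision problem for two-variable first-order logic. \emph{Bulletin of Symbolic Logic} 3(1):53--69, 1997.

\bibitem{HK14} L.~Hella and A.~Kuusisto. One-dimensional fragment of first-order logic. In \emph{Advances in Modal Logic 10}, pages 274--293, 2014.

\bibitem{Kie23} E.~Kiero\'nski. A uniform one-dimensional fragment with alternation of quantifiers. In \emph{GandALF 2023}. arXiv:2310.00994.

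\bibitem{KK14} E.~Kiero\'nski and A.~Kuusisto. Complexity and expressivity of uniform one-dimensional fragment with equality. In \emph{MFCS 2014}. arXiv:1409.0731.

\bibitem{KK15} E.~Kiero\'nski and A.~Kuusisto. Uniform one-dimensional fragments with one equivalence relation. In \emph{CSL 2015}.

\bibitem{Kle02} M.~Kleber. The best card trick. \emph{The Mathematical Intelligencer} 24(1):9--11, 2002.

\bibitem{Mor75} M.~Mortimer. On languages with two variables. \emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 21:135--140, 1975.

\bibitem{Ram30} F.~P.~Ramsey. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society} (2) 30:264--286, 1930.

\end{thebibliography}

\end{document}
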